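# On the Worst-Case Loss of Stochastic Gradient Descent with Bandwidth-based Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) on a fixed $\mu$-strongly convex problem with expected smoothness, condition number $\kappa$ and i.i.d. samples. The step sizes are deterministic and lie in the band $[m/t,M/t]$, where $m\ge1/\mu$. We show that small oscillations of the step size can pump up the expected loss. In every band with $m<M$, some schedule makes the asymptotic coefficient of $1/T$ in the last-iterate loss at least of order $\sigma^2M(1-m/M)^2\ln\kappa$, where $\sigma^2$ is the noise level. The example is one smooth function with additive Gaussian noise, in dimension at most $\kappa^3$. Both boundaries of the band have coefficient $O(\sigma^2M)$ on every problem. For a fixed ratio $M/m>1$ and schedules with at most $N$ regular pieces per doubling of time, the worst coefficient has order $\sigma^2M\min\{N,1+\ln\kappa\}$. For the averaged iterate of Wang and Yuan, we improve the coefficient $\sigma^2M^2/m$ to $\sigma^2M(1+\ln\min\{M/m,\kappa\})$. This is optimal up to a constant factor once $M/m$ and $\kappa$ exceed an absolute constant.

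## 1. Introduction

Consider the problem
$$\min_x f(x)=\mathbb E_\xi[f(x;\xi)],\tag{1}$$
with minimizer $x^*$ and optimal value $f^*$. From a given point $x_1$, SGD (Robbins and Monro, 1951) computes
$$x_{t+1}=x_t-\eta(t)\nabla f(x_t;\xi_t),\tag{2}$$
where the $\xi_t$ are independent copies of $\xi$. Wang and Yuan (2021) proposed to analyze at once all step sizes between two boundary curves. Their main case, for $\mu$-strongly convex $f$, is the $1/t$-band
$$m/t\le\eta(t)\le M/t,\qquad t\ge1.\tag{BD}$$
Throughout, $\eta$ is deterministic, $1/\mu\le m\le M$, and $s=M/m$ is the bandwidth. We work under their assumptions, recalled in Section 2, with noise level $\sigma^2$ and condition number $\kappa$.

### 1.1 Theoretical Analysis of the Loss of SGD

For nonsmooth strongly convex problems, the last iterate with $\eta(t)=1/(\mu t)$ has loss $O(\ln T/T)$ (Shamir and Zhang, 2013), and Harvey et al. (2019) proved that the logarithm is needed. A schedule that knows $T$ can remove it (Jain et al., 2019; Liu and Zhou, 2024). No predetermined anytime schedule can (de Feo, 2026; see Kornowski and Shamir, 2026, for the convex case). Beretta et al. (2026) obtained a logarithmic lower bound for the projected subgradient method on the line with i.i.d. additive noise.

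For smooth convex problems, Grimmer and Shen (2026) found the exact worst-case loss of every short-step schedule; see also Condat and Richtárik (2026). The Grimmer–Shen instance places the noise in a new coordinate at each iteration. For squared distance on smooth strongly convex problems, the worst case for short steps is a quadratic (Bai and Zhou, 2026). Wang and Johansson (2021) extended the bandwidth upper bounds to nonconvex problems.

The logarithmic lower bounds above choose an instance for each horizon. They also apply to the usual monotone schedules, so they do not separate a band from its boundaries.

### 1.2 Motivation

Fix the problem and the schedule. Let $\hat x_T=\sum_{t\le T}(t+t_0)x_t/\sum_{t\le T}(t+t_0)$, with a fixed $t_0\ge0$, be the average used by Wang and Yuan. Both $x_T$ and $\hat x_T$ have loss $O(1/T)$, so any improvement must concern the coefficients
$$\mathcal C_{\rm last}=\limsup_{T\to\infty}T\,\mathbb E[f(x_T)-f^*],\qquad \mathcal C_{\rm avg}=\limsup_{T\to\infty}T\,\mathbb E[f(\hat x_T)-f^*].$$

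Theorem 1 of Wang and Yuan controls the distance to $x^*$, and converting it into a loss bound costs a factor $\kappa$. They doubt that a band admits a last-iterate guarantee as strong as that of Jain et al. (2019), which involves no smoothness constant, but they give no counterexample. Their Theorem 2 yields $\mathcal C_{\rm avg}=O(\sigma^2M^2/m)$, which is $s$ times the bound for the upper boundary alone.

We ask how much of the factors $\kappa$ and $s$ is real. In both cases the answer is a logarithm.

### 1.3 Main Contributions

Table 1 summarizes the results.

| Output | Schedules in (BD) | Worst coefficient divided by $\sigma^2M$ | Theorems |
|---|---|---|---|
| $x_T$ | $m=M$ | $\Theta(1)$ | 1, 2 |
| $x_T$ | fixed $s>1$, at most $N$ pieces | $\Theta(\min\{N,1+\ln\kappa\})$ | 1, 2 |
| $x_T$ | fixed $s>1$, all | $\Theta(1+\ln\kappa)$ | 1, 2 |
| $\hat x_T$ | all, with $\min\{s,\kappa\}\ge\kappa_0$ | $\Theta(\ln\min\{s,\kappa\})$ | 3, 4 |

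*Table 1. The constant $\kappa_0$ is absolute. The lower bounds in rows two and three carry a factor $(1-1/s)^2$.*

First, we construct a smooth strongly convex problem with additive Gaussian noise on which each up-down of the step size adds a fixed amount to the rescaled loss. The gain accumulates over order $\ln\kappa$ up-downs. One function and one schedule serve infinitely many horizons. This construction is our main result.

Second, we prove that each regular piece of a schedule adds at most $O(\sigma^2M)$ to the coefficient, and that the total is at most $O(\sigma^2M(1+\ln\kappa))$. Thus the example is extremal for each fixed $s>1$.

Third, we reduce the bandwidth factor for the averaged iterate from $s$ to $1+\ln s$. The same construction shows that no bound independent of $\kappa$ can do better for large $s$.

**Organization.** Section 2 contains the assumptions and basic lemmas. Sections 3 and 4 treat the last and averaged iterates. Section 5 describes the hard problem, and Section 6 concludes. All proofs are in the appendices.

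**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The *length* of the iterations $a\le t<b$ is $W(a,b)=\sum_{t=a}^{b-1}\eta(t)$. The letters $c,C$ denote positive absolute constants.

## 2. Preliminaries

The sample $\xi$ takes values in a standard Borel space and may be a mini-batch. We assume $\mathbb E\nabla f(x;\xi)=\nabla f(x)$.

**Assumption 1.** The function $f$ is differentiable and $\mu$-strongly convex.

**Assumption 2 (Expected smoothness).** For some $L,\sigma>0$ and all $x$,
$$\mathbb E|\nabla f(x;\xi)-\nabla f(x^*;\xi)|^2\le2L(f(x)-f^*),\qquad \mathbb E|\nabla f(x^*;\xi)|^2=\sigma^2.$$

Put $\kappa=L/\mu\ge1$. A *smooth Gaussian problem* has the form $f(x;\xi)=f(x)+\langle\xi,x\rangle$, where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\xi$ is a centered, possibly degenerate, Gaussian vector with $\mathbb E|\xi|^2=\sigma^2$. Such a problem satisfies both assumptions.

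**Definition 1.** A set of consecutive integers $\{a,\dots,b\}$ is *regular* if it is a singleton or
$$|\ln\eta(t)-\ln\eta(t')|\le\frac{|t-t'|}{b-a}\qquad\text{for }a\le t,t'\le b.$$
A schedule *has at most $N$ pieces* if, for all large $T$, the integers in $[T/2,T]$ can be partitioned into at most $N$ regular sets. The value $N=\infty$ imposes no restriction.

Subintervals of regular sets are regular. The schedule $\eta_0/t$ has one piece. The step size of Hazan and Kale (2014) has a bounded number of pieces. So does the $1/t$ Grow-period schedule of Wang and Yuan, with a bound depending on $s$.

**Normalization.** Substitute $x=x^*+\sigma x'/(\sqrt2\mu)$, divide the objective gap by $\sigma^2/(2\mu)$, and multiply the step sizes by $\mu$. This preserves $\kappa$, $s$, $N$ and the ratios $\mathcal C/(\sigma^2M)$. In all lemmas and proofs we therefore take
$$\mu=1,\quad\sigma^2=2,\quad L=\kappa,\quad x^*=0,\quad f^*=0,\quad m\ge1.$$
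We put $B=10M$ and, for a horizon $T$, $F_t=T\,\mathbb Ef(x_t)$. The next three lemmas hold under Assumptions 1, 2 and (BD), and are proved in Appendix A.

**Lemma 1.** *For all large $t$, $\|x_t\|^2\le B/t$. For all large $T$ and $T/4\le a<b$, with $W=W(a,b)$,*
$$T\|x_b-x_a\|^2+2\sum_{t=a}^{b-1}\eta(t)(F_t-F_a)\le2BW,\tag{3}$$
$$F_a\le2\kappa B,\qquad|\sqrt{F_b}-\sqrt{F_a}|\le\sqrt{\kappa W(F_a+B)},\tag{4}$$
$$\sum_{t=a}^{b-1}\eta(t)F_t\le10BW\qquad\text{if }W\ge1/2.\tag{5}$$

Inequality (3) compares SGD with one of its earlier iterates, as in Shamir and Zhang (2013). It says that forward averages of $F$ exceed the starting value by at most $B$. As in the inequality of John and Nirenberg (1961), this forces an exponential tail.

**Lemma 2.** *For all large $T$, all $T/4\le a<b$ and all $\lambda\ge F_a$,*
$$\sum_{t=a}^{b-1}\eta(t)(F_t-\lambda)_+\le2B\,W(a,b)\exp\Big(-\frac{\lambda-F_a}{2B}\Big).$$

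**Lemma 3.** *As $T\to\infty$, $F_b\le F_a+3B+o(1)$ uniformly over regular sets $\{a,\dots,b\}\subset[T/2,T]$.*

The proof of Lemma 3 couples SGD with a slightly slower copy of itself. Comparison with a time-rescaled solution is a classical device for evolution equations (Bénilan and Crandall, 1981).

## 3. Lower and Upper Bounds for the Last Iterate

**Theorem 1.** *Let $\mu,\sigma>0$, $\kappa\ge1$, $1/\mu\le m\le M$ and $N\in\{1,2,\dots,\infty\}$. There are a smooth Gaussian problem in dimension at most $\kappa^3$ and a deterministic schedule in (BD) with at most $N$ pieces such that, for every $x_1$,*
$$\mathcal C_{\rm last}\ge c\,\sigma^2M\Big[1+\Big(1-\frac mM\Big)^2\min\{N,\ln\kappa\}\Big].$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and $m\ge1/\mu$. Every deterministic schedule in (BD) with at most $N$ pieces satisfies*
$$\mathcal C_{\rm last}\le C\,\sigma^2M\min\{N,1+\ln\kappa\}.$$

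Taking $N=1$ in Theorem 2 and $N=\infty$ in Theorem 1 gives a dichotomy.

**Corollary 1.** *Fix $\mu,\sigma$ and $1/\mu\le m\le M$. The supremum of $\mathcal C_{\rm last}$ over all $L$, all problems satisfying Assumptions 1 and 2, and all deterministic schedules in (BD) is finite if and only if $m=M$.*

For example, the step sizes $2/(\mu t)$ and $2.01/(\mu t)$ both have asymptotic loss $O(\sigma^2/(\mu T))$ on every such problem. No bound independent of $\kappa$ holds for all schedules between them. This confirms the doubt of Wang and Yuan. On the other hand, their Grow-period schedule does have a bound independent of $\kappa$, by Theorem 2.

## 4. Lower and Upper Bounds for the Averaged Iterate

The high loss in Theorem 1 is reached at the end of a short burst of up-downs. In a wide band, the schedule can drop to $m/t$ at that moment and hold the iterate nearly still. Most iterations are then spent at high loss.

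**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. Let $\mu,\sigma>0$, $1/\mu\le m\le M$ and $\min\{s,\kappa\}\ge\kappa_0$. There are a smooth Gaussian problem in dimension at most $\kappa^3$ and a deterministic schedule in (BD) such that, for every $x_1$ and $t_0$,*
$$\mathcal C_{\rm avg}\ge c\,\sigma^2M\ln\min\{s,\kappa\}.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold and $m\ge1/\mu$. Every deterministic schedule in (BD) satisfies*
$$\mathcal C_{\rm avg}\le C\,\sigma^2M\,(1+\ln\min\{s,\kappa\}).$$

Hence, among bounds independent of $\kappa$ and for large $s$, the factor $M^2/m$ of Wang and Yuan can be improved to $M\ln(M/m)$ and no further.

**Remark 1.** Weights that depend on the schedule avoid the logarithm. By (5) and Jensen's inequality, the average of $x_t$ over $T/2\le t\le T$ with weights proportional to $\eta(t)$ has coefficient at most $50\sigma^2M$.

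The upper bounds are proved in Appendix B and the lower bounds in Appendix D.

## 5. The Hard Problem and Its Step Sizes

Fix $\delta\in(0,1/4]$ and an even integer $K$ with $\delta^2K\ge2$. Put $\varepsilon=64^{-K}$. Since $K\ge32$, we have $\varepsilon\le2^{-192}$.

### 5.1 The Objective Function

Let $\tau_k=64^{-k}$ and $v_0=0$. Choose $v_1,\dots,v_K\in\mathbb R^K$ with
$$|v_k|^2=1/\tau_k,\qquad\langle v_i,v_k\rangle=-3/\tau_i\quad(1\le i<k).$$
These vectors exist: the normalized Gram matrix has unit diagonal and off-diagonal entries $-3\cdot8^{-|i-k|}$, whose absolute values sum to at most $6/7$ in each row.

For $0\le k\le K$ define
$$P_k=1+(-1)^k\delta,\qquad y_k=-\delta\varepsilon\sum_{i=1}^k\tau_iv_i,\qquad w_k=(P_k,y_k),$$
and the affine functions
$$A_k(\rho,y)=P_k-\tfrac12+\delta^2k+P_k(\rho-P_k)+\frac\delta\varepsilon\langle v_k,y-y_k\rangle.$$
Note that $|y_k|\le\varepsilon$ and $|\nabla_yA_k|\le\varepsilon^{-3/2}$. Let $\Gamma_0$ be the ray $\{(\rho,0):\rho\ge P_0\}$, and let $\Gamma_k$ be the segment $[w_{k-1},w_k]$ for $k\ge1$.

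Put $d=\varepsilon^{-46}$ and $\Lambda=16\varepsilon^{-6}$. For $x=(z,y)\in\mathbb R^d\times\mathbb R^K$ set
$$h(x)=\max_{0\le k\le K}A_k(\varepsilon^{-6}|z|,y),\qquad H(x)=\sup_{j\in\mathbb Z}\Lambda^{2j}h(\Lambda^{-j}x),$$
$$\tilde H(x)=\min_{x'}\Big\{H(x')+\frac{|x-x'|^2}{2\varepsilon^{16}}\Big\},\qquad f(x)=\tilde H(x)+\frac12|x|^2.$$
The noise is $\xi=(\zeta,0)$ with $\zeta\sim\mathcal N(0,2I_d/d)$.

**Lemma 4.**

*(a) The function $f$ is $1$-strongly convex with $2\varepsilon^{-16}$-Lipschitz gradient, $\min f=f(0)=0$, and $f(\Lambda x)=\Lambda^2f(x)$.*

*(b) Let $x^\circ=(z,y)$ satisfy $|x^\circ|\le1$ and $(\varepsilon^{-6}|z|,y)\in\Gamma_k$. Put $p=(\varepsilon^{-6}P_kz/|z|,\ \delta v_k/\varepsilon)$. Then $\langle\nabla\tilde H(x)-p,\,x-x^\circ\rangle\ge-2\varepsilon^4$ for all $x$.*

*(c) If a random vector $X=(Z,Y)$ satisfies $\|Y-y_K\|\le\varepsilon^{7/4}$, then $\mathbb Ef(X)\ge\delta^2K/2$.*

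### 5.2 The Up-Down Cycle

Let $S_k=\varepsilon^2(\tau_1+\dots+\tau_k)$, with $S_0=0$. Let $w(S)$ be the piecewise linear path with $w(S_k)=w_k$, constant after $S_K$. On $[S_{k-1},S_k]$ its $y$-velocity is $-\delta v_k/\varepsilon=-\nabla_yA_k$.

A *cycle at level* $\gamma=\Lambda^{-2j}$ consists of iterations $t_1\le t<t_3$ with
$$\eta(t)=\gamma\,P_{k(t)}\,\rho_t.$$
Here $k(t)$ and a target $(\rho_t,\bar y_t)\in\Gamma_{k(t)}$ are specified in two phases.

- **Rest, $t_1\le t<t_2$.** We have $k(t)=0$ and $\bar y_t=0$. The sequence $\rho_t\in[P_0,2\varepsilon^{-4}]$ is non-increasing, and $W(t_1,t_2)\ge4\ln(1/\varepsilon)$.
- **Pumping, $t_2\le t<t_3$.** We have $(\rho_t,\bar y_t)=w(W(t_2,t))$, and $k(t)=k$ when $S_{k-1}\le W(t_2,t)<S_k$. The index $t_3$ is the first with $W(t_2,t_3)\ge S_K$, and its target is $w_K$.

During pumping, $(1-\delta)^2\gamma\le\eta(t)\le(1+\delta)^2\gamma$.

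**Lemma 5.** *Let $\gamma=\Lambda^{-2j}$ be sufficiently small in terms of $\delta$ and $K$, and write $X_t=x_t/\sqrt\gamma=(Z_t,Y_t)$. If SGD runs through a cycle at level $\gamma$ and $\|X_t\|\le10\varepsilon^{-2}$ throughout, then $\|Y_{t_3}-y_K\|\le20\varepsilon^2$.*

Both lemmas are proved in Appendix C.

**Remark 2 (The mechanism, informally).** The noise pushes $|z|$ outward like a gas at temperature $\eta$. On the piece $A_k$, the radius settles at $\rho=\eta/(\gamma P_k)$. The schedule raises $\rho$ by $2\delta$ on a piece of slope $1+\delta$ and lowers it on a piece of slope $1-\delta$, gaining $4\delta^2$. Meanwhile $y$ runs downhill and switches the pieces, at a cost of $2\delta^2$. Each stage is 64 times shorter than the previous one, so there is room for order $\ln\kappa$ stages.

The picture is that of a Brownian heat engine (Schmiedl and Seifert, 2008), here with a fixed convex potential. The use of affine pieces that become active in turn follows Harvey et al. (2019). In their example the loss grows because discrete steps cross kinks, an effect that disappears for a fixed smooth function as $\eta\to0$. In ours it grows because the step size changes.

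## 6. Conclusion

For deterministic schedules with $m\ge1/\mu$, the freedom of a $1/t$-band has a logarithmic price in the asymptotic loss. For the last iterate the price is $\ln\kappa$ in any band of fixed ratio $s>1$, and order $\ln\kappa$ pieces are needed to incur it. For the averaged iterate it is $\ln\min\{s,\kappa\}$ when both quantities are large.

Our constants are far from optimized, and we do not bound the time needed to reach the asymptotic regime. We also leave open whether the factor $(1-m/M)^2$ in Theorem 1 is sharp as $M/m\to1$, and whether the effect occurs in bounded dimension.

## Appendix A

**Proof of Lemma 1.** Assumption 2 and Jensen's inequality give $|\nabla f|^2\le2\kappa f$. Thus $\sqrt f$ is $\sqrt{\kappa/2}$-Lipschitz, and $|x|^2/2\le f(x)\le\kappa|x|^2/2$.

Write $q_t=\|x_t\|^2$, $e_t=\mathbb Ef(x_t)$, $g_t=\nabla f(x_t;\xi_t)$ and $\eta=\eta(t)$. We have $\|g_t\|^2\le4\kappa e_t+4$ and $\langle\nabla f(x),x\rangle\ge f(x)+|x|^2/2$. Once $\eta\le1/(4\kappa)$, it follows that
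$$q_{t+1}\le(1-\eta)q_t-\eta e_t+4\eta^2\le(1-\tfrac32\eta)q_t+4\eta^2.\tag{6}$$
Since $1/t\le\eta\le M/t$, for large $t$ we get
$$(t+1)q_{t+1}-9M\le(1-\eta/2)(tq_t-9M).$$
As $\sum\eta(t)=\infty$, eventually $tq_t\le B$, $e_t\le\kappa B/(2t)$ and $\|g_t\|^2\le5$. In particular $F_a\le2\kappa B$.

For $t\ge a$, convexity gives
$$\|x_{t+1}-x_a\|^2\le\|x_t-x_a\|^2-2\eta(e_t-e_a)+5\eta^2.$$
Summing and using $T\eta\le4M$ proves (3). Hence $T\|x_b-x_a\|^2\le2W(F_a+B)$. The Lipschitz bound for $\sqrt f$ and the triangle inequality in $L^2$ then give (4).

Finally, summing the first inequality of (6) gives $\sum\eta F_t\le Tq_a+16MW\le40M+16MW$. This implies (5). ∎

By (4), $F_{t+1}-F_t=o(1)$ as $T\to\infty$, uniformly in $t\ge T/4$. We use this fact below.

**Proof of Lemma 2.** Let $\Psi(\lambda)$ be the left side. The set $\{t\in[a,b):F_t>\lambda\}$ is a union of maximal runs of consecutive integers. Each run starts at some $a'>a$ with $F_{a'-1}\le\lambda$, so $F_{a'}\le\lambda+B$ for large $T$. Applying (3) to each run yields
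$$\Psi(\lambda)\le2B\sum_{a\le t<b,\ F_t>\lambda}\eta(t).$$
The last sum is at most $W(a,b)$, and it equals $-\Psi'(\lambda)$ for all but finitely many $\lambda$. Integrating this differential inequality from $\lambda=F_a$ proves the lemma. ∎

**Proof of Lemma 3.** Take any sequence of horizons $T\to\infty$ and regular sets, and put $W=W(a,b)\le M$. If $W\to0$ along a subsequence, (4) gives the claim there. We may therefore assume that $W$ is bounded away from zero, so $b-a\to\infty$. Constants in $O(\cdot)$ depend only on $\kappa$ and $M$.

For $S\in[0,W]$, let $t(S)$ be the largest $t\ge a$ with $W(a,t)\le S$. Put
$$X(S)=\sqrt T x_{t(S)},\quad F(S)=F_{t(S)},\quad\theta(S)=T\eta(t(S))\le2M,\quad f_T(X)=Tf(X/\sqrt T).$$
By Lemma 1, $\|X(S)\|$ and $\|\nabla f_T(X(S))\|$ are $O(1)$, and
$$\|X(S)-X(S')\|+|F(S)-F(S')|\le O(|S-S'|^{1/2})+o(1).\tag{7}$$

*Step 1: a coupling.* Fix $\beta\in(1/2,1)$ and an integer $n$. Let $\Delta=W/n$ and $I_k=[k\Delta,(k+1)\Delta]$ for $0\le k<n$. We build two copies of SGD that agree up to $x_a$. Block $k$ of the first copy consists of the iterations $t(k\Delta)\le t<t((k+1)\Delta)$. Block $k$ of the second, marked by primes, is defined with $\beta\Delta$ in place of $\Delta$.

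The increment of $X$ over block $k$ is $-J_k-G_k-R_k$, where
$$J_k=\sum\eta(t)\nabla f_T(\sqrt Tx_t),\qquad G_k=\sqrt T\sum\eta(t)\nabla f(0;\xi_t).$$
The remainder $R_k$ is a sum of martingale differences, and Assumption 2 gives $\|R_k\|^2\le2\kappa\sum\eta(t)^2F_t=o(1)$. Also $\|J_k\|\le O(\Delta)+o(1)$ and $\|G_k\|\le O(\sqrt\Delta)+o(1)$. The same bounds hold for the second copy.

Let $\Sigma$ be the covariance of $\nabla f(0;\xi)$, which has trace 2. The centered vectors $G_k,G_k'$ have covariances $V_k\Sigma,V_k'\Sigma$, where
$$V_k=\int_{I_k}\theta(S)\,dS+o(1),\qquad V_k'=\int_{I_k}\beta\theta(\beta S)\,dS+o(1).$$
The weights $\sqrt T\eta(t)$ tend to zero uniformly, so the Lindeberg central limit theorem applies along every subsequence on which $V_k,V_k'$ converge. Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance (Villani, 2009, Theorem 6.9). Hence $G_k$ and $G_k'$ can be coupled so that
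$$\|G_k-G_k'\|^2\le2\big(\sqrt{V_k}-\sqrt{V_k'}\big)^2+o(1)\le2\int_{I_k}\phi+o(1),$$
where $\phi(S)=\big(\sqrt{\theta(S)}-\sqrt{\beta\theta(\beta S)}\big)^2$.

Extend this to a coupling of the two blocks of samples by drawing each block from its conditional law given $G_k$ or $G_k'$. Do so independently for each $k$ and independently of the past. Each copy then has the law of SGD.

*Step 2: the distance between the copies.* Put $D_k=X(k\Delta)-X'(\beta k\Delta)$. It is independent of $(G_k,G_k')$, so
$$\|D_{k+1}\|^2\le\|D_k\|^2-2\mathbb E\langle D_k,J_k-J_k'\rangle+2\int_{I_k}\phi+O(\Delta^{3/2})+o(1).$$
For a rescaled iterate $X$ in block $k$ of the first copy, convexity gives
$$\langle\nabla f_T(X),D_k\rangle\ge f_T(X)-f_T(X'(\beta k\Delta))-|\nabla f_T(X)|\,|X-X(k\Delta)|.$$
The symmetric inequality holds for the second copy, whose block has length $\beta\Delta+o(1)$. By (7),
$$\mathbb E\langle D_k,J_k-J_k'\rangle\ge(1-\beta)\int_{I_k}\big(F(S)-F(\beta S)\big)dS-O(\Delta^{3/2})-o(1).$$
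Sum over $k$, using $D_0=0$ and $\|D_n\|^2\ge0$. The total error is $O(n^{-1/2})+o(1)$. Since $n$ is arbitrary,
$$(1-\beta)\int_0^W\big(F(S)-F(\beta S)\big)dS\le\int_0^W\phi+o(1).\tag{8}$$

*Step 3: regularity.* On a regular set, $\eta$ varies by a factor less than 3. Therefore $t(S)-t(\beta S)\le1+3(1-\beta)(b-a)$, and
$$\Big|\ln\frac{\theta(S)}{\beta\theta(\beta S)}\Big|\le5(1-\beta)+o(1).$$
Using $|\sqrt u-\sqrt v|\le\frac12\sqrt{\max\{u,v\}}\,|\ln(u/v)|$, we get $\phi\le2B(1-\beta)^2$ for large $T$.

The left side of (8) equals $(1-\beta)^2W(\bar F_2-\bar F_1)$, where $\bar F_1$ and $\bar F_2$ are the means of $F$ on $[0,\beta W]$ and $[\beta W,W]$. Thus $\bar F_2\le\bar F_1+2B+o(1)$. By (3), $\bar F_1\le F_a+B+o(1)$. By (7), $F_b\le\bar F_2+O(\sqrt{1-\beta})+o(1)$. Let $T\to\infty$ and then $\beta\to1$. ∎

## Appendix B

**Proof of Theorem 2.** Let $T$ be large.

*The bound in $N$.* Suppose $N<\infty$. The iterations in $[T/2,T)$ have length at least $\ln2-o(1)>1/2$. By (5), one of them, $a$, has $F_a\le10B$. Split $\{a,\dots,T\}$ into at most $N$ regular sets. Lemma 3 gives $F_T\le10B+3BN+o(1)$.

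*The bound in $\kappa$.* Let $a'$ be the largest index with $W(a',T)\ge1$. Since $\ln4>1$, we have $a'\ge T/4$. Apply (5) to the shortest interval starting at $a'$ of length at least $1/2$. This gives an index $a$ with $F_a\le10B$ and $1/2<W(a,T)\le2$. With $\lambda=10B+2B\ln(16\kappa)$, Lemma 2 yields
$$\sum_{t=a}^{T-1}\eta(t)(F_t-\lambda)_+\le\frac B{4\kappa}.$$
The indices $t<T$ with $W(t,T)\le1/(2\kappa)$ exceed $a$ and have total length at least $1/(4\kappa)$. Hence one of them has $F_t\le\lambda+B$. By (4),
$$F_T\le3F_t+B\le34B+6B\ln(16\kappa).\qquad∎$$

**Proof of Theorem 4.** For large $T$, (5) gives $a\in[T/4,T/2)$ with $F_a\le10B$. Moreover $W(a,T+1)\le2M$. With $\lambda=10B+2B\ln s$, Lemma 2 gives $\sum_{t=a}^T\eta(t)(F_t-\lambda)_+\le4Bm$. Since $\eta(t)\ge m/T$,
$$\sum_{T/2<t\le T}t\,\mathbb Ef(x_t)\le\sum_{t=a}^TF_t\le(\lambda+4B)T.$$
Apply this to $T,\lfloor T/2\rfloor,\dots$ and add. Since $\sum_{t\le T}\mathbb Ef(x_t)=O(\ln T)$, we obtain
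$$\sum_{t\le T}(t+t_0)\mathbb Ef(x_t)\le2(\lambda+4B)T+o(T).$$
Jensen's inequality and $\sum_{t\le T}(t+t_0)\ge T^2/2$ give $\mathcal C_{\rm avg}\le56B+8B\ln s$. They also give $\mathcal C_{\rm avg}\le2\mathcal C_{\rm last}$, so the bound in $\kappa$ follows from Theorem 2. ∎

## Appendix C

**Proof of Lemma 4.** We first show that $A_k$ is the largest piece on $\Gamma_k$. Fix $k$ and put $g(i)=A_k(w_i)-A_i(w_i)$, so that $g(k)=0$. Since $P_i-P_{i-1}=2(-1)^i\delta$,
$$g(i)-g(i-1)=\delta^2\big(2(-1)^{i-k}-\tau_i\langle v_k,v_i\rangle-1\big).$$
There are three cases.

- For $i<k$, the bracket equals $2(-1)^{i-k}+2\ge0$.
- For $i=k$, it equals $0$.
- For $i>k$, it is at most $2(-1)^{i-k}+3/64-1\le2(-1)^{i-k}$. The partial sums of these upper bounds, starting at $i=k+1$, are nonpositive.

Thus $g\le0$, with equality at $i=k$ and, if $k\ge1$, at $i=k-1$. So $A_k$ is maximal at both ends of $\Gamma_k$, and hence on $\Gamma_k$. Likewise $A_0$ is maximal at $w_0$ and has the largest slope in $\rho$, so it is maximal on $\Gamma_0$.

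On all these sets the maximum is at least $1/2-\delta\ge1/4$. At the origin,
$$A_k(0,0)=A_k(w_0)-P_kP_0\le\tfrac12+\delta-(1-\delta^2)\le-\tfrac3{16}.$$

(a) Since $P_k>0$, the function $h$ is convex. It is Lipschitz with constant $2\varepsilon^{-6}=\Lambda/8$. Therefore
$$\Lambda^{2j}h(\Lambda^{-j}x)\le\tfrac18\Lambda^{j+1}|x|-\tfrac3{16}\Lambda^{2j}\le\Lambda^2|x|^2.\tag{9}$$
The left side tends to zero as $j\to-\infty$. Hence $H$ is finite, convex and nonnegative, with $H(0)=0$ and $H(\Lambda x)=\Lambda^2H(x)$. Its Moreau envelope $\tilde H$ is convex and has $\varepsilon^{-16}$-Lipschitz gradient (Moreau, 1965). It satisfies $0\le\tilde H\le H$ and the same scaling identity. This proves (a).

(b) Since $H\ge h$ and $h$ is $2\varepsilon^{-6}$-Lipschitz,
$$\tilde H\ge h-\tfrac12\varepsilon^{16}(2\varepsilon^{-6})^2=h-2\varepsilon^4.\tag{10}$$
For $|x|\le1$, (9) bounds every term with $j\ne0$ by $1/8$. As $h(x^\circ)\ge1/4$, we get $\tilde H(x^\circ)\le H(x^\circ)=h(x^\circ)$. The piece $A_k$ is active at $x^\circ$, so $p\in\partial h(x^\circ)$. Consequently
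$$\langle\nabla\tilde H(x)-p,x-x^\circ\rangle\ge\tilde H(x)-\tilde H(x^\circ)-h(x)+h(x^\circ)\ge-2\varepsilon^4.$$

(c) By (10), $f(z,y)\ge A_K(0,y)-2\varepsilon^4$. Also $A_K(0,y_K)=\delta^2K-\frac12-\delta(1+\delta)\ge\delta^2K-\frac{13}{16}$. Since $|\nabla_yA_K|\le\varepsilon^{-3/2}$,
$$\mathbb Ef(X)\ge\delta^2K-\tfrac{13}{16}-\varepsilon^{1/4}-2\varepsilon^4\ge\delta^2K-1\ge\delta^2K/2.\qquad∎$$

**Proof of Lemma 5.** Constants in $O(\cdot)$ depend only on $\delta$ and $K$. Write $\eta=\eta(t)=O(\gamma)$. The scaling identity of $f$ gives
$$X_{t+1}=X_t-\eta\big(X_t+\nabla\tilde H(X_t)\big)-\eta\xi_t/\sqrt\gamma.$$

*Step 1: a comparison process.* Put $r_t=\varepsilon^6\rho_t\le2\varepsilon^2$ and $\pi_t=\varepsilon^{-6}P_{k(t)}$, so that $\eta=\gamma\pi_tr_t$. Let $\nu_{t_1}\sim\mathcal N(0,I_d/d)$ be independent of the samples, and set
$$\nu_{t+1}=\sqrt{1-2\gamma\pi_t^2}\;\nu_t-\sqrt\gamma\,\pi_t\zeta_t.$$
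Every $\nu_t$ has law $\mathcal N(0,I_d/d)$. In particular,
$$\big\||\nu_t|-1\big\|\le\big\||\nu_t|^2-1\big\|=\sqrt{2/d}\le2\varepsilon^{23}.\tag{11}$$
Define
$$\bar X_t=(r_t\nu_t,\bar y_t),\qquad x_t^\circ=\Big(r_t\frac{\nu_t}{|\nu_t|},\bar y_t\Big),\qquad p_t=\Big(\pi_t\frac{\nu_t}{|\nu_t|},\frac{\delta v_{k(t)}}\varepsilon\Big).$$
Expanding the square root gives
$$r_{t+1}\nu_{t+1}=r_t\nu_t-\eta\pi_t\nu_t-\eta\zeta_t/\sqrt\gamma+(r_{t+1}-r_t)\nu_{t+1}+O(\gamma\eta)\nu_t.$$
Moreover, $\bar y_{t+1}=\bar y_t-\eta\delta v_{k(t)}/\varepsilon$, except at the at most $K$ steps that cross some $S_k$. At those steps the discrepancy is $O(\gamma)$. Using (11) and $\|\bar X_t\|\le2\varepsilon^2+|\bar y_t|$, for small $\gamma$ we obtain
$$\bar X_{t+1}=\bar X_t-\eta(\bar X_t+p_t)-\eta\xi_t/\sqrt\gamma+R_t,$$
$$\|R_t\|\le3\varepsilon^2\eta+\eta|\bar y_t|+|r_{t+1}-r_t|+\chi_t,\qquad\sum_t\chi_t=O(\gamma).\tag{12}$$

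*Step 2: contraction.* Put $D_t=X_t-\bar X_t$ and $Q_t=\nabla\tilde H(X_t)-p_t$. The noise cancels, so
$$D_{t+1}=(1-\eta)D_t-\eta Q_t-R_t.$$
By hypothesis $\|Q_t\|\le11\varepsilon^{-18}$, and (11) gives $\|x_t^\circ-\bar X_t\|\le4\varepsilon^{25}$. Lemma 4(b) then yields
$$\mathbb E\langle Q_t,D_t\rangle\ge-2\varepsilon^4-44\varepsilon^7\ge-3\varepsilon^4.$$
Hence, for small $\gamma$,
$$\|(1-\eta)D_t-\eta Q_t\|^2\le(1-\eta)^2\|D_t\|^2+7\eta\varepsilon^4.$$
Let $U_t=(\|D_t\|-2\varepsilon^2)_+$. For $\eta\le1/4$, the right side is at most $(2\varepsilon^2+(1-\eta)U_t)^2$. Therefore
$$U_{t+1}\le(1-\eta)U_t+\|R_t\|,\qquad U_{t_1}\le10\varepsilon^{-2}.$$

*Step 3: summation.* Unroll this recursion up to $t_3$ and use (12).

- The initial value contributes at most $10\varepsilon^{-2}\exp(-W(t_1,t_2))\le10\varepsilon^2$.
- The terms $3\varepsilon^2\eta$ contribute at most $3\varepsilon^2$, because $\sum_t\eta(t)\prod_{t'>t}(1-\eta(t'))\le1$.
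- The terms $\eta|\bar y_t|$ vanish during rest and sum to at most $\varepsilon^3$.
- The total variation of $r_t$ is at most $2\varepsilon^2+K\varepsilon^6$.

Thus $U_{t_3}\le16\varepsilon^2$ for small $\gamma$, and $\|Y_{t_3}-y_K\|\le\|D_{t_3}\|\le18\varepsilon^2$. ∎

## Appendix D

In both proofs below, $K$ is chosen so that $\varepsilon^{-17}\le\kappa$. By Lemma 4(a), the problem of Section 5 is then a smooth Gaussian problem with $L=\kappa$. Its dimension is $d+K\le\kappa^3$.

**Proof of Theorem 1.** For $f(x)=x^2/2$ on $\mathbb R$ and $\eta(t)=M/t$, the second moment obeys $q_{t+1}=(1-M/t)^2q_t+2M^2/t^2$. Hence $tq_t\to2M^2/(2M-1)$, and $\mathcal C_{\rm last}\ge M/2$.

Put $\delta=(1-m/M)/16$. Let $K$ be the largest even integer with $K\le N-2$ and $64^{17K}\le\kappa$. Then $\min\{N,\ln\kappa\}\le71(K+4)$. If $\delta^2K<2$, the quadratic example already proves the theorem. Assume now that $\delta^2K\ge2$, which also gives $\varepsilon\le1/K\le\delta$. It suffices to show $\mathcal C_{\rm last}\ge M\delta^2K/4$ on the problem of Section 5.

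*The schedule.* Let $u=(1-2\delta)M\ge m$. For each sufficiently large $j$, put
$$\gamma=\Lambda^{-2j},\qquad t_2=\lceil u/(\gamma P_0^2)\rceil,\qquad t_1=\lfloor\varepsilon^4t_2\rfloor,$$
and run a pumping phase at level $\gamma$ from $t_2$. At all other times use $\eta(t)=u/t$.

On $[t_1,t_2)$, the sequence $\rho_t=u/(\gamma P_0t)$ decreases within $[P_0,2\varepsilon^{-4}]$, and $W(t_1,t_2)\ge u\ln(t_2/t_1)\ge4\ln(1/\varepsilon)$. This is a rest phase. Pumping lasts at most $1+2S_K/\gamma\le\varepsilon^2t_2$ iterations. Consecutive values of $t_2$ have ratio tending to $\Lambda^2$. So the cycles are disjoint, and no interval $[T/2,T]$ meets two pumping phases.

*The band.* During pumping, for large $j$,
$$m\le(1-6\delta)M\le u\frac{(1-\delta)^2}{(1+\delta)^2}\le t\eta(t)\le(1+\varepsilon^2)(u+o(1))\le M.$$

*The pieces.* Let $\{a,\dots,b\}$ be the iterations of one pumping phase with a given value of $k(t)$. There $\eta$ is proportional to $\rho_t$, which is affine in $W(a,t)$ and lies in $[1-\delta,1+\delta]$. Hence
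$$|\ln\eta(t)-\ln\eta(t')|\le\frac{2\delta(1+\delta)}{(1-\delta)^2}\cdot\frac{|t-t'|}{b-a}.$$
Since $\delta\le1/16$, this set is regular. The schedule therefore has at most $K+2\le N$ pieces.

*The loss.* For large $j$ and $t\ge t_1$, Lemma 1 gives $\|X_t\|^2\le10M/(\gamma t_1)\le20\varepsilon^{-4}$. Lemmas 5 and 4(c) yield $\mathbb Ef(X_{t_3})\ge\delta^2K/2$. Since $f(x_t)=\gamma f(X_t)$ and $\gamma t_3\ge u/P_0^2\ge M/2$,
$$t_3\,\mathbb Ef(x_{t_3})\ge M\delta^2K/4$$
for all large $j$. ∎

**Proof of Theorem 3.** Take $\delta=1/4$ and $\kappa_0=64^{960}$. Let $K\ge32$ be the largest even integer with $64^{30K}\le\min\{s,\kappa\}$. Then $s\ge\varepsilon^{-30}$ and $\ln\min\{s,\kappa\}\le250K$.

*The schedule.* For each sufficiently large $j$, put $\gamma=\Lambda^{-2j}$ and $T=\lfloor M/(2\gamma)\rfloor$. On the window $\varepsilon^4T\le t\le T$, alternate the following two parts, truncating at $T$.

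1. A cycle at level $\gamma$, whose rest phase has $\rho_t=P_0$ and stops as soon as its length reaches $4\ln(1/\varepsilon)$.
2. A *hold* with $\eta(t)=m/t$, which stops as soon as its length reaches $\varepsilon^{20}$.

The windows are disjoint. Outside them use $\eta(t)=M/t$. Steps in a cycle lie in $[\gamma/2,2\gamma]\subset[m/(\varepsilon^4T),M/T]$, so (BD) holds.

*The iterates during a hold.* By Lemma 1, $\|X_t\|\le5\sqrt{T/t}$ for all $t$ beyond a fixed index. For large $j$ this gives $\|X_t\|\le5\varepsilon^{-2}$ throughout the window, so Lemma 5 applies to every completed cycle. The coordinate $Y_t$ receives no noise, and $\|\nabla f(X_t)\|\le10\varepsilon^{-18}$. At every iteration of a hold, therefore,
$$\|Y_t-y_K\|\le20\varepsilon^2+\varepsilon^{20}\cdot10\varepsilon^{-18}=30\varepsilon^2.$$

*Counting iterations.* A completed hold has at least $\varepsilon^{24}T/m$ iterations, so at most $2m\varepsilon^{-24}$ cycles begin in the window. Each cycle has length at most $1/\varepsilon$, and hence at most $2/(\varepsilon\gamma)\le5T/(\varepsilon M)$ iterations. Together, the cycles occupy at most $10\varepsilon^{-25}T/s\le\varepsilon^4T$ iterations.

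*The average.* For large $T$, every weight in $\hat x_T$ is at most $3/T$. Let $\hat Y$ be the $y$-component of $\hat x_T/\sqrt\gamma$. Separating holds, cycles and the iterations before the window,
$$\|\hat Y-y_K\|\le30\varepsilon^2+\frac3T\Big(\varepsilon^4T\cdot6\varepsilon^{-2}+\sum_{t<\varepsilon^4T}6\sqrt{T/t}+O(\sqrt T)\Big)\le84\varepsilon^2+o(1).$$
The term $O(\sqrt T)$ accounts for the finitely many initial iterates. The bound is below $\varepsilon^{7/4}$ for large $j$, so Lemma 4(c) gives
$$T\,\mathbb Ef(\hat x_T)\ge T\gamma K/32=(1-o(1))MK/64.$$
Since $K\ge\ln\min\{s,\kappa\}/250$, the theorem follows. ∎
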